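# A one-inequality proof of the degree bound for network recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a damaged network is rebuilt, the cost of each node may depend on how many of its neighbors are already working. Gutfraind, Bradonjić and Novikoff bounded the total cost from below in terms of the node degrees, for decreasing convex cost functions. We prove their bound by summing a one-variable inequality over the nodes. The equality case solves their relaxation exactly, with no exchange or perturbation argument. We also show that their closed formula, although always a valid bound, is not always the value of the relaxation, and we give the correct value. Finally, the same inequality yields a stronger bound, which can be computed in linear time.

## 1 Introduction

After a disaster, the order of repairs affects their cost, because a restored road junction or substation makes its neighbors easier to restore. Gutfraind, Bradonjić and Novikoff [6] modeled this effect by the *Neighbor Aided Network Installation Problem* (NANIP). To judge a proposed schedule, a planner needs a cost below which no schedule can go. How much can be said from the degrees alone?

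The main theorem of [6], Theorem 6, answers this by solving a relaxation of NANIP. Its proof separates two cases and makes three exchange arguments on a hypothetical optimum. A perturbation is then proposed for costs that are not strictly convex. (The other two theorems of [6] are an application of Jensen's inequality and a short reduction from independent set.)

We show that the bound is a sum of $n$ inequalities, one for each node. The proof is self-contained. It also shows that two side assertions of Theorem 6 need extra hypotheses, and we give counterexamples and corrected statements. The lower bound itself is proved with no extra hypothesis. We refer throughout to the arXiv text [6], which we have not compared with the later journal article [7].

The relaxation is a separable convex resource allocation problem, and the shape of its optimum is classical. It can be obtained from the exchange criterion of Gross [5], from selecting the smallest marginal costs [3, 9], or from the theory of least majorized vectors [4]. Each of these routes first identifies an optimal vector. Its cost must then be evaluated and, since the formula of [6] can differ from that cost, compared with the formula by a second use of convexity. Our argument uses convexity once and arrives at the formula directly.

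The device is a Lagrange multiplier in the sense of Everett [2], a standard tool in resource allocation. The multiplier is the slope of a chord of the cost function, and these chords also appear in the integer program of [6]. We claim as our own only the resulting proof of the degree bound, its correction and its strengthening. For the hardness of NANIP with convex costs, which we do not treat, see [8, 1].

## 2 Formulation and Basic Facts

Let $G$ be a graph with $m$ edges and nodes $v_1,\dots,v_n$ of degrees $d_1\le\dots\le d_n$. Let $f:\mathbb N_0\to\mathbb R$ be a cost function. Given an ordering $\sigma$ of the nodes, write $\rho_i$ for the number of neighbors of $v_i$ that precede it. NANIP asks to minimize
$$C_G(\sigma)=\sum_{i=1}^n f(\rho_i).$$

Call an integer vector $p$ *feasible* if $0\le p_i\le d_i$ for all $i$ and $\sum_i p_i=m$. The relaxation studied in [6] is
$$P=\min\Big\{\sum_{i=1}^n f(p_i): p\text{ is feasible}\Big\}.$$

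**Lemma 1** ([6]). *Every ordering $\sigma$ satisfies $C_G(\sigma)\ge P$.*

*Proof.* The vector $\rho$ is feasible, since $0\le\rho_i\le d_i$ and each edge is counted once, at its later endpoint. ∎

For $h\in\mathbb N_0$, put
$$S(h)=\sum_{i=1}^n\min(d_i,h).$$
Call a feasible vector *$h$-balanced* if
$$\min(d_i,h)\le p_i\le\min(d_i,h+1)\quad\text{for all } i.$$
Such a vector exists exactly when $S(h)\le m\le S(h+1)$. Since $S$ rises from $0$ to $\sum_i d_i\ge m$, this condition holds at
$$h^*=\min\{h\in\mathbb N_0:S(h+1)\ge m\}.$$

## 3 Convex Cost Function

Write $\delta(k)=f(k+1)-f(k)$ for the steps of $f$. We call $f$ *convex* if $\delta$ is non-decreasing, and *strictly convex* if $\delta$ is strictly increasing. The decreasing convex functions of [6] also satisfy $\delta\le0$, which our theorems do not require.

A small example shows the idea. Let $G_0$ be $K_6$ with one pendant node attached, so that $m=16$ and the degrees are $1,5,5,5,5,5,6$. Let $f(k)=12/(1+k)$. Replacing $f(k)$ by $f(k)+k$ adds $16$ to the cost of every feasible vector. The new node costs are $12,\,7,\,6,\,6,\,6.4,\,7,\dots$, so the pendant node pays at least $7$ and every other node at least $6$. Hence $P\ge 7+36-16=27$, and the vector $(1,2,2,2,3,3,3)$ attains this value.

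In general, define
$$B(h)=\sum_{i=1}^n f\big(\min(d_i,h)\big)+\big(m-S(h)\big)\,\delta(h).$$

**Theorem 2.** *Let $f$ be convex and $h\in\mathbb N_0$. Every feasible $p$ satisfies*
$$\sum_{i=1}^n f(p_i)\ge B(h).$$
*Equality holds if $p$ is $h$-balanced, and for strictly convex $f$ only then. In particular, $P=B(h^*)$.*

*Proof.* Put $c_i=\min(d_i,h)$. The bound is the sum over $i$ of
$$f(p_i)\ \ge\ f(c_i)+(p_i-c_i)\,\delta(h).\tag{1}$$
If $p_i\le c_i$, then $f(c_i)-f(p_i)$ is a sum of $c_i-p_i$ steps $\delta(k)$ with $k<h$, each at most $\delta(h)$. If $p_i>c_i$, then $c_i=h$ because $p_i\le d_i$, so $f(p_i)-f(c_i)$ is a sum of $p_i-c_i$ steps with $k\ge h$, each at least $\delta(h)$. This proves (1).

Equality holds if no step with $k\ne h$ occurs, and for strictly convex $f$ only then. This says that each $i$ has $p_i=c_i$ or $(c_i,p_i)=(h,h+1)$, that is, $p$ is $h$-balanced. ∎

The theorem of [6] follows by substituting one value of $h$. As in [6], set $s=0$ if $d_1>m/n$, and otherwise let $s$ be the largest $k\in\{1,\dots,n\}$ with
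$$(n-k)d_k+\sum_{i=1}^k d_i\le m.\tag{2}$$
Put $h=\lfloor m/n\rfloor$ if $s=0$, and $h=d_s$ if $s\ge1$. Then
$$r=m-(n-s)h-\sum_{i=1}^s d_i$$
is non-negative, and both cases of the formula in [6, Theorem 6] read
$$Q=\sum_{i=1}^s f(d_i)+(n-s-r)f(h)+rf(h+1).$$

**Theorem 3** (the degree bound). *For every graph $G$, convex $f$ and ordering $\sigma$,*
$$C_G(\sigma)\ge P\ge Q.$$
*Suppose that $r\le n-s$, as is always the case when $s=0$. Then $P=Q$. An optimal vector is obtained by taking $p_i=d_i$ for $i\le s$, any $r$ of the other entries equal to $h+1$, and the rest equal to $h$. If $f$ is strictly convex, there are no other optimal vectors.*

*Proof.* We have $d_i\le h$ for $i\le s$ and $d_i>h$ for $i>s$. For $s=0$ this is immediate. For $s\ge1$ it follows from the maximality of $s$, because the left side of (2) is $S(d_k)$ and so depends only on $d_k$. Therefore
$$S(h)=m-r,\qquad B(h)=Q.$$
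When $r\le n-s$, the vectors described exist and are exactly the $h$-balanced ones. Now apply Lemma 1 and Theorem 2. ∎

The statement in [6] omits both the condition $r\le n-s$ and the strict convexity. Neither can be dropped.

* For $G_0$ we have $S(1)=7\le16<31=S(5)$, so $s=1$ and $r=9>6=n-s$. The prescribed vector would need nine entries equal to $2$ in six positions. With $f(k)=12/(1+k)$, the formula gives $Q=24$, whereas $P=27$.
* For $s=0$, it is asserted in [6] that *every* optimal vector has the stated form. But if $f$ is linear, all feasible vectors are optimal, including $(0,1,2)$ on a triangle.

Theorem 2 gives the value $P=B(h^*)$ and an optimal vector in every case. Inequality (1) also determines exactly when the identity $P=Q$ survives.

**Proposition 4.** *Let $f$ be convex and $r>n-s$. Then $h^*>h$, and $P=Q$ if and only if $\delta(h^*)=\delta(h)$. In particular, $P>Q$ for every strictly convex $f$.*

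*Proof.* Since $S(h+1)=m-r+(n-s)<m$, we have $h^*>h$, and hence $S(h^*)<m$. Every feasible $p$ therefore has an entry $p_i>h^*$. For that entry the step $\delta(h^*)$ occurs in the proof of (1), so equality forces $\delta(h^*)=\delta(h)$.

Conversely, an $h^*$-balanced vector involves only steps $\delta(k)$ with $h\le k\le h^*$. If $\delta(h^*)=\delta(h)$, these steps are all equal, and the vector costs $B(h)=Q$. ∎

The averaging bound [6, Theorem 4] also comes from (1). With the cap $d_i$ taken large, (1) becomes
$$f(p)\ge f(h)+(p-h)\delta(h)\qquad\text{for all }p,h\in\mathbb N_0.\tag{3}$$
Suppose that $f$ is decreasing convex and that a subgraph with $N\ge1$ nodes is installed last. Let $M$ count its edges together with the edges joining it to the remaining nodes. Its values $\rho_i$ sum to at least $M$. Summing (3) with $h=\lfloor M/N\rfloor$ and using $\delta(h)\le0$ shows that it costs at least $Nf(M/N)$, where $f$ is interpolated linearly. This is the usual proof of Jensen's inequality.

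Theorem 2 holds for any non-negative integer caps $d_i$ with $\sum_i d_i\ge m$, since its proof does not involve the graph. Smaller caps therefore give a stronger bound.

**Corollary 5.** *Let $f$ be convex, and let $P'$ be the value $B(h^*)$ computed with $\min(d_i,i-1)$ in place of $d_i$ throughout. If $n\ge2$, then every ordering satisfies*
$$C_G(\sigma)\ \ge\ P'\ \ge\ \max\Big\{P,\ f(0)+(n-1)f\Big(\frac m{n-1}\Big)\Big\}.$$

*Proof.* The $i$-th smallest entry of $\rho$ is at most $d_i$, as the nodes $v_1,\dots,v_i$ show. It is also at most $i-1$, as the first $i$ installed nodes show. So the sorted vector $\rho$ is feasible for the new caps, and Theorem 2 gives $C_G(\sigma)\ge P'$.

By Theorem 2, some vector feasible for the new caps costs exactly $P'$. It is feasible for the old caps, so $P'\ge P$. Its first entry is $0$, and summing (3) over the other entries with $h=\lfloor m/(n-1)\rfloor$ gives the remaining inequality. ∎

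The second term of the maximum is the bound of [6, Corollary 5]. For $G_0$ with $f(k)=12/(1+k)$, that term is $32$ and $P=27$, while $P'=33.4$.

## 4 Computation

The difference $S(h+1)-S(h)$ is the number of caps exceeding $h$. In a simple graph all caps are less than $n$, so a counting sort and a single pass give $h^*$. Thus $P$ and $P'$ can be computed from the degrees with $O(n)$ arithmetic operations and evaluations of $f$. The level $h^*$ does not depend on $f$, so one balanced vector solves the relaxation for all convex cost functions at once.

## 5 Conclusion

The degree bound for NANIP is the sum over the nodes of inequality (1). Every level $h$ gives a valid lower bound $B(h)$. The formula of [6] is one of these bounds, and the largest of them, $B(h^*)$, is the exact value of the relaxation.
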